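\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\II{\mathbb I}
\def\Var{\mathrm{Var}}\def\Cov{\mathrm{Cov}}\def\sym{\mathrm{sym}}
\def\op{{\rm op}}\def\F{{\rm F}}\def\T{^{\sf T}}
\def\W{\mathbf W}\def\G{\mathbf G}\def\Q{\mathbf Q}\def\R{\mathbf R}\def\M{\mathbf M}\def\Z{\mathbf Z}
\def\bu{\mathbf u}\def\bw{\mathbf w}\def\bx{\mathbf x}\def\by{\mathbf y}\def\bz{\mathbf z}
\def\one{\mathbf 1}\def\bxi{\boldsymbol\xi}\def\bd{\boldsymbol\delta}
\def\cS{\mathcal S}\def\cF{\mathcal F}

\title{\Large\bf Heavy Tails in the Multi-view Aggregated Two-Sample Test:\\ A Phase Transition at Tail Index $1+\sqrt{17}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

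\begin{document}
\maketitle

\begin{abstract}
The multi-view aggregated two-sample test (MATES) builds kernel-weighted nearest neighbor graphs from the first four coordinatewise powers of the data, and refers its statistic to a $\chi^2_8$ distribution. A fourth power divides the tail index by four, so moderately heavy tails already produce distances of infinite variance. We ask how heavy the tails may be. Let the coordinates be i.i.d.\ with a continuous positive density decaying like $|z|^{-\nu-1}$. Use the recommended $\lfloor N^{0.8}\rfloor$ neighbors for $N$ observations, in dimension $N^{\gamma}$ with $0.4<\gamma<2.84$. We prove that the chi-square null limit holds when $\nu>1+\sqrt{17}\approx5.12$ and $\nu\neq6,8$, and that it fails when $\nu<1+\sqrt{17}$. Outside a finite set of tail indices we obtain the limit explicitly. Each view that is too heavy contributes $g^2(1+\eta^2)$ in place of a $\chi^2_2$ variable, where $g$ and $\eta$ are independent standard normals. A nominal $0.1\%$ test on one such view has limiting size about $1.7\%$. When $\gamma\le1.6$, removing the kernel weights gives the chi-square limit for every $\nu>4$ other than $6$ and $8$.
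\end{abstract}

\section{Introduction}

Given independent samples of sizes $m$ and $n$, a graph-based test of equal distributions pools the $N=m+n$ observations, joins those that are similar, and measures how much edge weight stays within each sample. Such tests go back to Friedman and Rafsky (1979), Schilling (1986) and Henze (1988). They were adapted to high dimensions by Chen and Friedman (2017) and to rank weights by Zhou and Chen (2023). They are valued for their analytic $p$-values and for their robustness to heavy tails.

Cai, Fei and Zhou (2024) proposed MATES to detect differences in higher moments. Its $s$th view is a kernel-weighted nearest neighbor graph of the $s$th powers of the data, and the views $s=1,\dots,4$ are combined in a Mahalanobis statistic. In their application to stock returns, the only view that rejects on its own is the fourth. Stock returns are commonly reported to have tail index near $3$ (Gopikrishnan et al., 1998), in which case the fourth power has no mean. Does the chi-square calibration survive when the moments behind the views do not exist?

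Existing theory gives conditions on the realized graph. Cai et al.\ (2024) and Zhu and Chen (2024) limit the influence of hubs. Athreya et al.\ (2026) characterize normality of monochromatic edge counts, and Bhattacharya et al.\ (2024) describe the possible limits of quadratic forms. The closest work is Wu, Cai, Chen and Zhou (2026), who treat several graphs at once. Extending the criterion of de Jong (1987), they prove a Gaussian limit when no eigenvalue of the doubly centered weight matrices dominates, no degree dominates, and the graphs are not collinear. They also point out that heavy tails can create dominant eigenvalues, and supply a spectral approximation for that case. To our knowledge, none of these works determines which data distributions fall on which side once the distances have infinite variance. Tail-index transitions have been studied for other high-dimensional tests, such as Schott's (Chen, Pan and Wang, 2026).

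One might expect the boundary at $\nu=8$, where the fourth power loses its variance, or at $\nu=4$, where it loses its mean. It lies at neither. We consider i.i.d.\ coordinates with tail index $\nu$, with the dimension and the number of neighbors growing as powers of $N$ in the range given in Section~\ref{sec:method}. Leaving aside the case $\nu=2s$, we show that the $s$th view is correctly calibrated when $\nu/s$ exceeds
\[
a_*=\frac{1+\sqrt{17}}{4}\approx1.281,
\]
and is not when $\nu/s<a_*$. In the latter case its statistic converges to
\[
\Lambda=g^2(1+\eta^2),\qquad g,\eta\ \text{independent } N(0,1).
\]
Table~\ref{tab:size} shows the effect on the size. We also find the joint limit of all the views. This requires proving that different powers select almost disjoint sets of hubs, so that non-collinearity is a conclusion here and not an assumption.

\begin{table}[h]
\centering
\caption{Limiting size of the $\chi^2_2$-calibrated test on one view with $\nu/s<a_*$, by numerical integration of $\PP(\Lambda>x)=2\,\EE\,\Phi\{-\sqrt{x/(1+\eta^2)}\}$.}\label{tab:size}
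\begin{tabular}{lcccc}
\toprule
Nominal level & 0.05 & 0.01 & 0.004 & 0.001\\
Limiting size & 0.079 & 0.038 & 0.027 & 0.017\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:method} describes the test and the model, and Section~\ref{sec:perf} illustrates the results. Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Supplementary Material that follows.

\section{Method}\label{sec:method}

\textbf{Views.} Let $\Z_1,\dots,\Z_N\in\mathbb R^d$ be the pooled sample, with the first sample listed first. Fix a set $\cS$ of $S$ distinct positive integers. For $s\in\cS$, put
\[
D^{(s)}_{ij}=\sum_{r=1}^d|Z_{ir}^s-Z_{jr}^s|,\qquad W^{(s)}_{ij}=G^{(s)}_{ij}\exp(-D_{ij}^{(s)}/\sigma_s).
\]
Here $G^{(s)}_{ij}$ indicates that $j\ne i$ is one of the $k$ nearest neighbors of $i$ under $D^{(s)}$, and $\sigma_s$ is the median of the pairwise distances. We call these \emph{kernel weights}, and call $\W^{(s)}=\G^{(s)}$ \emph{binary weights}. The \emph{default construction} of Cai et al.\ (2024) uses kernel weights, $\cS=\{1,2,3,4\}$ and $k=\lfloor N^{0.8}\rfloor$.

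\textbf{Statistic.} The statistic $T_\cS$ is the squared Mahalanobis norm, under the permutation distribution, of the $2S$ centered sums $\sum_{i,j\le m}W_{ij}^{(s)}$ and $\sum_{i,j>m}W_{ij}^{(s)}$. A generalized inverse is used if the covariance is singular.

Write $\sym(\M)=(\M+\M\T)/2$. Within the symmetric matrices with zero diagonal, let $\Pi$ be the orthogonal projection onto those with zero row sums. Let $\widehat\W^{(s)}=\Pi\,\sym(\W^{(s)})$, and let $\W_v^{(s)}$ be the centered vector of row sums of $\sym(\W^{(s)})$. Let $\bxi$ be the vector of sample labels, standardized to have mean zero and mean square one. By Theorem 2 of Cai et al.\ (2024), which extends a decomposition of Chu and Chen (2019), $T_\cS$ is the sum of the squared Mahalanobis norms of the two vectors
\begin{equation}\label{eq:dec}
\big(\bxi\T\W_v^{(s)}\big)_{s\in\cS}\qquad\text{and}\qquad\big(\bxi\T\widehat\W^{(s)}\bxi\big)_{s\in\cS}.
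\end{equation}
Their permutation covariances are the Gram matrices of the $\W_v^{(s)}$ and of the $\widehat\W^{(s)}$, multiplied by scalars that tend to $1$ and $2$, respectively.

\textbf{Model.} We work under the null hypothesis, with $N\to\infty$ and $m/N\to p\in(0,1)$.
\begin{itemize}
\item[(A1)] The $Z_{ir}$ are i.i.d.\ with a continuous positive density $f$, and $f(z)\sim c_0|z|^{-\nu-1}$ as $|z|\to\infty$, for some $c_0,\nu>0$.
\item[(A2)] $k=N^{\beta+o(1)}$ and $d=N^{\gamma+o(1)}$, where $1/2<\beta<1$ and $\gamma>2(1-\beta)$.
\item[(A3)] $\gamma<\beta/(a_*-1)$.
\end{itemize}
Every Student $t_\nu$ distribution satisfies (A1). For $\beta=0.8$, conditions (A2) and (A3) allow $0.4<\gamma<2.84$.

\begin{remark}
The threshold can be explained informally. Let $a=\nu/s\in(1,2)$. Each distance splits as $D_{ij}=A_i+A_j+J_{ij}$, where the scores $A_j$ fluctuate on the scale $d^{1/a}$ and the interactions $J_{ij}$ on the smaller scale $d^{1/2}$. So nearly all observations choose the same neighbors, namely those with the smallest scores. This is an extreme form of hubness (Radovanovi\'c et al., 2010). The projection $\Pi$ removes the common choice, and two things remain.

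First, a fraction $d^{1/2-1/a}$ of each neighbor list is decided by the interactions. This produces a noise matrix of high rank. Second, a fraction $d^{1-a}$ of the observations have one coordinate whose $s$th power is comparable to the bandwidth. The kernel discounts all their edges at once, which produces a block of rank one. The block dominates when $1-a>1/2-1/a$, that is, when $2a^2-a-2<0$.
\end{remark}

\section{Performance Analysis}\label{sec:perf}

Table~\ref{tab:t} lists the null limits given by Theorems~\ref{thm:limit} and~\ref{thm:binary} for Student coordinates. The first row is the Student null setting simulated by Cai et al.\ (2024), who found good control of the size.

\begin{table}[h]
\centering
\caption{Null limits for $\cS=\{1,2,3,4\}$, $k=\lfloor N^{0.8}\rfloor$ and $d\asymp N$. The summands are independent, and $\Lambda'$ is a copy of $\Lambda$.}\label{tab:t}
\begin{tabular}{ccccc}
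\toprule
Coordinates & Views of infinite variance & Views with $\nu/s<a_*$ & Kernel & Binary\\
\midrule
$t_{15}$ & none & none & $\chi^2_8$ & $\chi^2_8$\\
$t_7$ & 4 & none & $\chi^2_8$ & $\chi^2_8$\\
$t_5$ & 3, 4 & 4 & $\chi^2_6+\Lambda$ & $\chi^2_8$\\
$t_3$ & 2, 3, 4 & 3, 4 & $\chi^2_4+\Lambda+\Lambda'$ & not covered\\
\bottomrule
\end{tabular}
\end{table}

These are limits, and we report no simulations. Near the threshold the competing terms separate slowly. For the fourth view of $t_5$ data, the ratio of their squared norms is only $d^{0.05+o(1)}$.

For the S\&P100 data, Cai et al.\ (2024) report a $p$-value of $0.004$ for the fourth view. Referred to $\Lambda$, the same statistic would give about $0.027$. This is only an illustration, since returns are dependent across stocks and that sample is small.

\section{Theoretical Properties}\label{sec:theory}

We begin with the structure of a single view. The norms $\|\cdot\|_\op$ and $\|\cdot\|_\F$ are the spectral and Frobenius norms.

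\begin{theorem}\label{thm:graph}
Assume (A1)--(A3), use kernel weights, and let $a=\nu/s\notin\{a_*,2\}$. Then, in probability,
\[
\frac{\|\widehat\W^{(s)}\|_\op}{\|\widehat\W^{(s)}\|_\F}\longrightarrow
\begin{cases}0,&a>a_*,\\ 1/\sqrt2,&a<a_*.\end{cases}
\]
If $1<a<2$, then $\|\widehat\W^{(s)}\|_\F^2=Nk\,d^{\max\{1-a,\,1/2-1/a\}+o_p(1)}$. If $a<2$, there is a random set $H$, of size of order $k$, such that $\sum_{i,j}|G_{ij}^{(s)}-\II(j\in H)|=o_p(Nk)$.
\end{theorem}

The proof is in Supplementary S.5. When $a<2$ the graph has hubs of degree of order $N$. These violate Condition (3) of Theorem 4 of Cai et al.\ (2024), so that theorem neither covers these views nor conflicts with what follows.

To describe the joint limit, let $\cF=\{s\in\cS:\nu/s<a_*\}$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. For $s>\nu$, put $\zeta_s=\sum_l\Gamma_l^{-s/\nu}$, and let $m_s$ be the median of the sum of two independent copies of $\zeta_s$. Define a correlation matrix $\Omega$, indexed by $\cF$, by
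\[
\Omega_{ss'}=\mathrm{Corr}\big(e^{-\zeta_s/m_s},e^{-\zeta_{s'}/m_{s'}}\big)\quad\text{if }s,s'>\nu,
\qquad \Omega_{ss'}=\II(s=s')\quad\text{otherwise}.
\]

\begin{theorem}\label{thm:limit}
Assume (A1)--(A3), use kernel weights, and suppose that $\nu/s\notin\{a_*,2\}$ for all $s\in\cS$. Then the permutation covariance is nonsingular with probability tending to one, and
\[
T_\cS\ \overset{d}{\longrightarrow}\ T_\infty=\chi^2_{2(S-|\cF|)}+\sum_{s\in\cF}g_s^2(1+\eta_s^2),
\]
where the chi-square variable, $(g_s)\sim N(\mathbf 0,\mathbf I)$ and $(\eta_s)\sim N(\mathbf 0,\Omega)$ are independent. If $\cF\neq\emptyset$, then $\log\PP(T_\infty>x)\sim-\sqrt x$ as $x\to\infty$.
\end{theorem}

\begin{corollary}\label{cor}
Assume (A1), and use the default construction with $d=N^{\gamma+o(1)}$ and $0.4<\gamma<2.84$. If $\nu>1+\sqrt{17}$ and $\nu\ne6,8$, then $T_\cS\to\chi^2_8$ in distribution. If $\nu<1+\sqrt{17}$, this convergence fails, and the $\chi^2_8$-calibrated test of nominal level $\alpha$ satisfies
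\[
\liminf_{N\to\infty}\ \PP(\text{rejection})\ \ge\ \exp\big\{-(1+o(1))\sqrt{2\log(1/\alpha)}\big\}\qquad(\alpha\to0).
\]
\end{corollary}

Below the threshold, therefore, the true size decays more slowly than every power of the nominal level. The next result shows that the threshold is created by the kernel weights.

\begin{theorem}\label{thm:binary}
Assume (A1) and (A2), and use binary weights. Suppose that every $s\in\cS$ satisfies $\nu>s$, $\nu\neq2s$ and $\gamma(s/\nu-1/2)<\beta$. Then $T_\cS\to\chi^2_{2S}$ in distribution.
\end{theorem}

The last condition follows from $\nu>s$ whenever $\gamma\le2\beta$. Theorems~\ref{thm:limit} and~\ref{thm:binary} and Corollary~\ref{cor} are proved in Supplementary S.5.

\section{Discussion}\label{sec:disc}

The chi-square calibration of MATES tolerates distances of infinite variance, but with kernel weights it breaks down while the distances still have a finite mean. The cause is that one large coordinate rescales every edge leaving an observation. Permutation $p$-values remain exact for every $\nu$, and our results support using them when the tails may be heavy.

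We have not treated the boundary values $\nu/s\in\{a_*,2\}$, binary weights with $\nu\le s$, or dependent coordinates. Nor do we cover the rank-blended graphs of Wu et al.\ (2026), whose threshold may be different. Power under heavy tails is a further open direction.

\section*{Supplementary Material}

\subsection*{S.1\quad Notation and a permutation limit theorem}

The symbols $\PP$ and $\EE$ refer to sampling, except in Lemma~\ref{lem:perm}. Put $L=\log N$, $\kappa=k/N$ and $\ell=\log(1/\kappa)\asymp L$. Positive constants $c,C$ may change from line to line. We write $x\lessapprox y$ for $x\le N^{o(1)}y$, and $x\lll y$ for $x\le N^{-c}y$. For random quantities, such relations are meant with probability tending to one. By (A2),
\begin{equation}\label{eq:small}
1/d\lll\kappa^2,\qquad 1/N\lll\kappa^2 .
\end{equation}

A probability is \emph{negligible} if it decays faster than every power of $N$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. By Chernoff's bound, a sum of independent $[0,1]$-valued variables with total mean $\mu$ lies w.o.p.\ in $[2\mu/3-L^2,\,3\mu/2+L^2]$. Splitting the ordered pairs into at most $2N$ matchings then gives, for a $[0,1]$-valued kernel $\phi$,
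\begin{equation}\label{eq:U}
\sum_{i\ne j}\phi(\Z_i,\Z_j)\le2N^2\EE\phi(\Z_1,\Z_2)+2NL^2\quad\text{w.o.p.}
\end{equation}

The map $\Pi$ annihilates matrices with off-diagonal entries of the form $x_i+x_j$. Solving for the $x_i$ shows that, for symmetric $\M$ with zero diagonal,
\begin{equation}\label{eq:proj}
\|\M-\Pi\M\|_\F\le C\|\M\one\|/\sqrt N\le C\|\M\|_\op .
\end{equation}
Approximations of matrices are in Frobenius norm unless stated otherwise.

The first assertion below is essentially contained in Wu et al.\ (2026, Theorem 1). We include a proof because we need additional linear forms.

\begin{lemma}\label{lem:perm}
Let $\bxi$ be uniformly permuted. Take finitely many deterministic unit vectors $\bz_j\perp\one$, with $\|\bz_j\|_\infty\to0$ and a convergent Gram matrix. Take finitely many deterministic matrices $\Q_l=\Pi\Q_l$, with $\|\Q_l\|_\op\to0$ and $2\langle\Q_l,\Q_{l'}\rangle\to\II(l=l')$. Then $(\bz_j\T\bxi)_j$ and $(\bxi\T\Q_l\bxi)_l$ converge jointly to independent centered Gaussian vectors, whose covariances are the limiting Gram matrix and the identity.

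Moreover, if $\Q=\Pi\Q=\sym(\bz_1\bz_2\T)+o(1)$ and $\bz_1\T\bz_2\to0$, then $\bxi\T\Q\bxi=(\bz_1\T\bxi)(\bz_2\T\bxi)+o_p(1)$.
\end{lemma}

\begin{proof}
Take a uniform ordering of the indices and an independent $m'\sim\mathrm{Bin}(N,m/N)$. Define $\bxi$ from the first $m$ indices and $\bxi'$ from the first $m'$, using the same two label values. The $\xi_i'$ are i.i.d., bounded and standardized, and $\PP(\xi_1\ne\xi_1')=O(N^{-1/2})$. Put $X_{ij}=\xi_i\xi_j-\xi_i'\xi_j'$. If $\Q=\Pi\Q$, exchangeability and the zero row sums give
\[
\EE\Big(\sum_{i,j}Q_{ij}X_{ij}\Big)^2=\|\Q\|_\F^2\,\EE(2X_{12}^2-4X_{12}X_{13}+2X_{12}X_{34})=O(N^{-1/2})\|\Q\|_\F^2 .
\]
Similarly, $\EE\{\bz_j\T(\bxi-\bxi')\}^2=O(N^{-1/2})$. So we may replace $\bxi$ by $\bxi'$. The second assertion follows because $\Q-\sym(\bz_1\bz_2\T)$ has vanishing trace and Frobenius norm.

For the first assertion, consider a linear combination of the forms. It is a multilinear polynomial of degree two with bounded variance. Its maximal influence vanishes, since $\sum_jQ_{ij}^2\le\|\Q\|_\op^2$. For such polynomials, replacing bounded standardized independent inputs by standard normals does not change the limit law (Mossel, O'Donnell and Oleszkiewicz, 2010). After diagonalization the combination becomes $\sum_i\{c_ig_i+\lambda_i(g_i^2-1)\}$, with $\max|\lambda_i|\to0$. Its characteristic function at $\theta$ is $\exp\{-\theta^2\sum_i(c_i^2+2\lambda_i^2)/2\}+o(1)$, as required.
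\end{proof}

Now fix a view and drop its index. Put $V_{ir}=Z_{ir}^s$ and $a=\nu/s$, and let $V,V'$ be independent copies of $V_{11}$.
\begin{itemize}
\item If $a>1$, let $h(x)=\EE|x-V|-\frac12\EE|V-V'|$ and $e(x,x')=|x-x'|-h(x)-h(x')$. Then $\EE e(x,V)=0$ and $h(x)=|x|+O(1)$.
\item If $a\le1$, let $h(x)=|x|$ and $e(x,x')=|x-x'|-|x|-|x'|+c_e$. Here $c_e=0$ if $a<1$. If $a=1$, choose $c_e>0$ so that $\EE e(V,V')=0$.
\end{itemize}
In all cases $h\ge0$ and $|e(x,x')|\le C+2(|x|\wedge|x'|)$. Since $|h'(x)|\to1$, the variable $h(V)$ has density of order $y^{-a-1}$ for large $y$. With $A_i=\sum_rh(V_{ir})$ and $J_{ij}=\sum_re(V_{ir},V_{jr})$, we have
\[
D_{ij}=A_i+A_j+J_{ij}.
\]
When $a=1$ this holds after adding $dc_e$ to every distance. With $\sigma$ held fixed, the addition only rescales $\W$, by a factor that tends to one by Lemma~\ref{lem:u} below, and it leaves $T_\cS$ unchanged. We call the view \emph{heavy} if $a<2$ and \emph{light} if $a>2$. The distances are almost surely distinct.

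\subsection*{S.2\quad Heavy views}

Let $a<2$ and $b=d^{1/a}$. Put $y_0=\sqrt d$ if $a>1$. If $a\le1$, put $y_0=bd^{-\iota}$, where $0<\iota<1/4$ and, when $a<1$, also $\iota<1/a-1$. Set $\tau=y_0/b$. Then $d^{-1/2}\le\tau\lll1$ and $dy_0^{-2a}\lll1$, and \eqref{eq:small} gives $1/d\lll\kappa\tau$.

Let $A$ be a generic score, $F$ its distribution function, and $A'$ the same sum with one term omitted. Define $t_\pm$ by $F(t_-)=\kappa/2$ and $F(t_+)=2\kappa$, and put $b_0=bL^{-2/a}$.

\begin{lemma}\label{lem:tail}
The following hold uniformly in $t\in[t_-,t_+]$.
\begin{itemize}
\item[(i)] For $x\le t+b_0/2$ and $y\ge1$, each of $A$ and $A'$ lies in $[x-y,x]$ with probability $\lessapprox\kappa y/b$. Also $\PP(A'\le t+b_0/4)\lessapprox\kappa$.
\item[(ii)] If $a>1$, then $A'\ge t-bL^2$ w.o.p., and $\PP(|A-t|\le\sqrt d)\gtrapprox\kappa\tau$.
\item[(iii)] For some $\lambda\asymp(L/d)^{1/a}$, we have $\II(A\le t_+)\lessapprox\kappa\,e^{-\lambda A}/\EE e^{-\lambda A}$ pointwise.
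\end{itemize}
\end{lemma}

\begin{proof}
(i) The expected number of terms in $[b_0,2b_0]$ is of order $L^2$, so w.o.p.\ there is at least one. Take a union bound over its position and integrate out its value. Up to a negligible amount, the probability in question is at most
\[
Cd\,b_0^{-a-1}y\ \PP(\text{the other terms sum to at most }x-b_0).
\]
The last probability is at most $4F(t)$, since each of the one or two missing terms is at most $C$ with probability at least $1/2$. As $db_0^{-a}=L^2$, the first claim follows. It implies $F(t+b_0/2)\lessapprox\kappa$. The second claim follows because $\PP(A'\le t+b_0/4)\le2F(t+b_0/2)$.

(ii) The stable limit theorem gives $t\le\EE A+Cb$. Also
\[
\EE e^{-(A'-\EE A')/b}\le\exp\big[d\,\EE\{e^{-h(V)/b}-1+h(V)/b\}\big]\le C.
\]
Markov's inequality proves the first claim. Next, w.o.p.\ some term exceeds $2b_0$. Hence $\kappa\le CL^2\PP(A'\le t-2b_0)$, and so $\PP(t-bL^2\le A'\le t-2b_0)\gtrapprox\kappa$.

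Let $n_0$ count the terms exceeding $b_0$. Integrating out one such term gives
\[
\EE\,n_0\II(t-\sqrt d\le A\le t)\ge c\,d\,(bL^2)^{-a-1}\sqrt d\ \PP(t-bL^2\le A'\le t-2b_0)\gtrapprox\kappa\tau .
\]
Since $n_0\le CL^2$ w.o.p., the second claim follows.

(iii) Let $\theta(\lambda)$ and $\varsigma^2(\lambda)$ be the mean and variance of $A$ under the law tilted by $e^{-\lambda A}$. The tail of $h(V)$ gives $\varsigma^2\asymp d\lambda^{a-2}$ for small $\lambda$. The function $I(\lambda)=-\log\EE e^{-\lambda A}-\lambda\theta$ vanishes at $0+$ and has derivative $\lambda\varsigma^2$. Therefore $I\asymp d\lambda^a\asymp(\lambda\varsigma)^2$.

Choose $\lambda$ with $I(\lambda)=\ell-\ell^{2/3}$, so that $\lambda\varsigma=O(\sqrt\ell)$. Chebyshev's inequality under the tilted law gives $F(\theta+2\varsigma)\ge\frac34e^{-I-2\lambda\varsigma}>2\kappa$. Thus $t_+\le\theta+2\varsigma$, and
\[
\II(A\le t_+)\le e^{\lambda(\theta+2\varsigma-A)}=e^{-I+2\lambda\varsigma}\,e^{-\lambda A}/\EE e^{-\lambda A}.\qedhere
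\]
\end{proof}

For $t\in[t_-,t_+]$, define a threshold graph, its hubs and its boundary layer by
\[
G^t_{ij}=\II(A_j+J_{ij}\le t),\qquad H_t=\{j:A_j\le t\},\qquad B_t=\{j:|A_j-t|\le y_0L^2\}.
\]
Lemma~\ref{lem:tail}(i) gives $\PP(2\in B_t)\lessapprox\kappa\tau$.

\begin{lemma}\label{lem:int}
The following hold uniformly in $t\in[t_-,t_+]$.
\begin{itemize}
\item[(i)] $\PP\{G^t_{12}\ne\II(2\in H_t),\ 2\notin B_t\}\lll\kappa\tau$.
\item[(ii)] $\EE\{G_{12}^t\,(1\wedge|J_{12}|/b)^2\}\lll\kappa\tau$.
\item[(iii)] Let $a>1$ and $\omega_e^2=\EE e(V,V')^2>0$. W.o.p., if $2,3\in B_t$, then the conditional law of $(J_{12},J_{13})/\sqrt d$ given $\Z_2,\Z_3$ is within $N^{-c}$ of $N(\mathbf 0,\omega_e^2\mathbf I_2)$ on every quadrant.
\end{itemize}
\end{lemma}

\begin{proof}
Let $M=\max_r|V_{1r}|\wedge|V_{2r}|$. Each minimum has tail index $2a$, so $\PP(M>y)\le Cdy^{-2a}$. For $y\ge y_0$, keep only those terms of $J_{12}$ whose minimum is at most $y$. These terms are $O(y)$. By the choice of $y_0$, their sum has mean $O(y)$ and variance $O(y^2)$. Bernstein's inequality gives
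\begin{equation}\label{eq:bern}
M\le y\ \Longrightarrow\ |J_{12}|\le yL^2\qquad\text{w.o.p.}
\end{equation}

(i) A discrepancy requires $|A_2-t|\le|J_{12}|$. By \eqref{eq:bern}, w.o.p.\ it cannot occur when $2\notin B_t$ and $M\le y_0$. Put $y_1=b_0/(16L^2)$. The event $M>y_1$ has probability $\lessapprox1/d\lll\kappa\tau$.

It remains to consider $y<M\le2y$ for the $O(L)$ values $y=2^jy_0\le y_1$. A discrepancy then requires $|A_2-t|\le2yL^2$. Take a union bound over a coordinate whose minimum exceeds $y$, and condition on that coordinate. Its contribution to $A_2$ is nonnegative, so Lemma~\ref{lem:tail}(i) applies to $A'$. The resulting probability is $\lessapprox dy^{-2a}\kappa y/b$. This bound is monotone in $y$. Its values at $y=y_0$ and $y=b$ are $\kappa\tau\,dy_0^{-2a}$ and $\kappa/d$, and both are $\lll\kappa\tau$.

(ii) By (i), we may replace $G^t_{12}$ by $\II(A_2\le t+y_0L^2)$. The same decomposition bounds the expectation, up to a factor $N^{o(1)}$, by $\kappa\tau^2+\sum_y\kappa\,dy^{-2a}(y/b)^2+1/d\lll\kappa\tau$.

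(iii) Apply Lemma~\ref{lem:tail}(ii) to every leave-one-out sum. W.o.p., if $2,3\in B_t$, then all $|V_{2r}|$ and $|V_{3r}|$ are at most $x_1=CbL^2$. Fix $q$ with $2<q<\min(2a,3)$, and consider the functions
\[
\EE e(V,x)^2,\qquad\EE|e(V,x)|^q,\qquad\EE\{e(V,x)e(V,x')\}.
\]
Each is at most $C(1+|x|+|x'|)^{q-a}$ in absolute value. Evaluated at $(V_{2r},V_{3r})$, they are i.i.d.\ in $r$, with means $\omega_e^2$, a finite constant, and $0$. Truncation at $x_1$ changes these means by $O(x_1^{q-2a})$ and leaves terms of size $O(x_1^{q-a})\lll d$. By Bernstein's inequality, the truncated averages over $r$ are w.o.p.\ within $N^{-c}$ of the three means.

Given $\Z_2$ and $\Z_3$, the vector $(J_{12},J_{13})/\sqrt d$ is therefore a sum of independent centered vectors. Its covariance is $\omega_e^2\mathbf I_2+O(N^{-c})$, and the $q$th absolute moments of the summands add up to $O(d^{1-q/2})$. Apply Lindeberg's replacement argument to a quadrant indicator smoothed at scale $\delta$. The error is $O(\delta+\delta^{-q}d^{1-q/2}+N^{-c})$. Take $\delta$ to be a small negative power of $d$.
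\end{proof}

For kernel weights let $u_i=e^{-A_i/\sigma}$, and for binary weights let $u_i=1$. Write $\bar u$ for the average of the $u_i$, and $\tilde\bu=\bu-\bar u\one$.

\begin{lemma}\label{lem:u}
Use kernel weights. Then $\sigma/\sigma^0\to1$ in probability, where $\sigma^0$ is a constant multiple of $d$, $d\log d$ or $b$ according as $a>1$, $a=1$ or $a<1$. Put $v=d(\sigma^0)^{-a}$, which is of order $d^{1-a}$, $1/\log d$ or $1$, respectively. Then $\|\tilde\bu\|^2\lessapprox Nv+1$. Under (A3), for $s,s'\in\cF$, we have $\|\tilde\bu^{(s)}\|^2\asymp Nv_s$, and the cosine between $\tilde\bu^{(s)}$ and $\tilde\bu^{(s')}$ tends to $\Omega_{ss'}$ in probability.
\end{lemma}

\begin{proof}
By \eqref{eq:bern}, $J_{12}=o_p(b)$. For $a\ge1$, the weak law of large numbers applies to $A/d$ or to $A/(d\log d)$. For the powers $s>\nu$, the scores $A^{(s)}/(2c_0d/\nu)^{s/\nu}$ converge jointly to the $\zeta_s$, by the Poisson limit of the largest $|Z_r|$ (LePage, Woodroofe and Zinn, 1981). At any point, the empirical distribution function of the distances has variance $O(1/N)$. This proves the claim about $\sigma$.

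Now take deterministic bandwidths within a factor $2$ of $\sigma^0$. Put $\phi_s(z)=1-e^{-h_s(z^s)/\sigma_s}$, so that $u_i^{(s)}=\prod_r\{1-\phi_s(Z_{ir})\}$. The tail of $f$ gives $\EE\phi_s\asymp1/d$ and $\EE\phi_s^2\asymp v_s/d$. Thus $\EE u^{(s)}\asymp1$, and the product form gives
\[
|\Cov(u^{(s)},u^{(s')})|\asymp d\,|\Cov(\phi_s,\phi_{s'})|,\qquad\Var(u^{(s)})\asymp v_s .
\]
Because $2s>\nu$, the probability density $\phi_s^2f/\EE\phi_s^2$ is tight on the scale $|z|\asymp(\sigma_s^0)^{1/s}$. Two different views have scales of different orders unless both powers exceed $\nu$. When the orders differ, the Cauchy--Schwarz inequality shows that the correlation tends to zero. When both powers exceed $\nu$ and the bandwidths are asymptotic to $\sigma^0$, the correlation tends to $\Omega_{ss'}$ by the joint convergence above.

A product of centered variables $u_i^{(s)}$ and $u_i^{(s')}$ is bounded by one and has second moment $O(v_s\wedge v_{s'})$. By Bernstein's inequality, w.o.p.\ the sum of these products over $i$ is within $L^2\{(N(v_s\wedge v_{s'}))^{1/2}+1\}$ of its mean. The same argument controls $\sum_iu_i^{(s)}$. Since $|\partial u_i/\partial\log\sigma|\le1$, a polynomially fine grid makes these bounds uniform in the bandwidths, up to constants. Finally, (A3) gives $1\lll kv_s$ for $s\in\cF$, so the deviations are $o(N\sqrt{v_sv_{s'}})$ for these views.
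\end{proof}

\begin{proposition}\label{prop:heavy}
For a heavy view, with either weighting, the following hold with probability tending to one. There is $t\in[t_-,t_+]$ such that, with $w_j=u_j\II(j\in H_t)$:
\begin{itemize}
\item[(a)] $|H_t|\asymp k$, $\bar u\ge c$, $w_j\ge c$ on $H_t$, and $\|\W-\bu\bw\T\|_\F^2\lessapprox Nk\tau+N$.
\item[(b)] Suppose also that $a>1$, that $1\lll k\tau$, and, for kernel weights, that $a>a_*$. Then $\widehat\W=\Q+o(\|\Q\|_\F)$ for a symmetric $\Q$ with entries in $[-1,1]$ that satisfies
\[
\|\Q\|_\F^2=N^{1+o(1)}k\tau,\qquad\sum_{i,j}|Q_{ij}|\lessapprox Nk\tau,\qquad\|\Q\|_\op\lll\|\Q\|_\F .
\]
\end{itemize}
\end{proposition}

\begin{proof}
The median of $A$ is $O(\sigma^0)$, and $y_0L^2\le b=O(\sigma^0)$. Hence $\bar u\ge c$, and $u_j\ge c$ on $H_t\cup B_t$. Chernoff's bound at $t_\pm$ gives $|H_t|\asymp k$.

\emph{Choice of $t$.} Put $\pi_j(t)=\PP(G^t_{ij}=1\mid\Z_j)$ for $i\neq j$. Cover $[t_-,t_+]$ by a grid of mesh at most $N^{-s}$ with polynomially many points. Since $f$ is bounded, $V$ falls in an interval of length $y$ with probability $O(y^{1/s})$. Conditioning on everything except $V_{21}$ shows that $A_2+J_{12}$ falls in a given cell with probability $O(1/N)$. So w.o.p.\ $\sum_j\pi_j(t)$ increases by $O(L^2)$ across each cell.

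By Lemma~\ref{lem:int}(i), $\EE\pi_j(t)=F(t)+o(\kappa)$. Thus w.o.p.\ the sum is below $k$ at $t_-$ and above $k$ at $t_+$. Choose a grid point $t$ with $\sum_j\pi_j(t)=k+O(L^2)$. The concentration bounds below hold w.o.p.\ at each grid point, so they hold at this random one. We drop $t$ from $\pi_j$, $H$ and $B$.

\emph{Comparison with the threshold graph.} Put $R_{ij}=\II(j\in B)(G^t_{ij}-\pi_j)$ for $i\ne j$, and $R_{ii}=0$. Put $\Delta=N^{1-c}k\tau+NL^2$, with $c$ small enough. We have $|B|\lessapprox k\tau+1$. By \eqref{eq:U} and Lemma~\ref{lem:int}, each of the sums
\begin{equation}\label{eq:three}
\sum_{i\ne j}|G^t_{ij}-\pi_j-R_{ij}|,\qquad
\sum_{i\ne j,\ j\notin B}|G^t_{ij}-\II(j\in H)|,\qquad
\sum_{i\ne j}G^t_{ij}(1\wedge|J_{ij}|/b)^2
\end{equation}
is $O(\Delta)$. Row $i$ of $\G$ and row $i$ of $\G^t$ select initial segments of the same ordering. They therefore differ in exactly $|\sum_{j\ne i}G^t_{ij}-k|$ places, and so $\sum_{i\ne j}|G_{ij}-G^t_{ij}|\le\|\R\one\|_1+C\Delta$. For kernel weights we also have $|e^{-D_{ij}/\sigma}-u_iu_j|\le1\wedge|J_{ij}|/\sigma$ and $\sigma\ge cb$. Hence
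\begin{equation}\label{eq:main}
\sum_{i\ne j}(W_{ij}-u_iu_jG^t_{ij})^2\le C\|\R\one\|_1+C\Delta .
\end{equation}
Since $\|\R\one\|_1\le N|B|$, this and the second sum in \eqref{eq:three} prove (a).

\emph{Proof of (b).} Given $\Z_j$ and $\Z_{j'}$, the other observations are i.i.d. Lemma~\ref{lem:int}(iii) and Hoeffding's inequality give, w.o.p.,
\[
\Big|\sum_iR_{ij}R_{ij'}\Big|\le N^{1-c}\quad(j\ne j'),\qquad\sum_iR_{ij}^2\ge cN\quad\text{if }|A_j-t|\le\sqrt d .
\]
Gershgorin's theorem yields $\|\R\|_\op^2\le N+|B|N^{1-c}\lll Nk\tau$. Lemma~\ref{lem:tail}(ii) yields $\|\R\|_\F^2\gtrapprox Nk\tau$. Moreover, $\|\R\one\|_1\le\sqrt{N|B|}\,\|\R\|_\op\lll Nk\tau$, and $\Delta\lll Nk\tau$. By \eqref{eq:three} and \eqref{eq:main}, the total squared error in replacing $W_{ij}$ by $u_iu_j(\pi_j+R_{ij})$ is $\lll Nk\tau$.

Next replace $u_i$ by $\bar u$. The total squared error is at most
\[
\|\tilde\bu\|^2\Big(|B|+\sum_j\pi_j\Big)\le Ck\|\tilde\bu\|^2 .
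\]
It is zero for binary weights. For kernel weights it is $\lessapprox Nkd^{1-a}+k$, by Lemma~\ref{lem:u}. This is $\lll Nk\tau$, because $a>a_*$ means $1-a<1/2-1/a$.

The term $\bar uu_j\pi_j$ depends only on $j$, so it disappears under $\Pi\,\sym$. Put $\Q=\sym\{\bar u\,\R\,\mathrm{diag}(\bu)\}$. Then $\|\Q\|_\op\le\|\R\|_\op$ and $\sum|Q_{ij}|\le N|B|$. The product $R_{ij}R_{ji}$ vanishes unless $i,j\in B$, so $\|\Q\|_\F^2\ge c\|\R\|_\F^2-|B|^2\gtrapprox Nk\tau$. Finally, \eqref{eq:proj} allows us to replace $\Pi\Q$ by $\Q$.
\end{proof}

\subsection*{S.3\quad Light views}

Let $a>2$, and set $\tau=1$. Put $\psi(x,x')=|x-x'|-\EE|x-V|$. Then
\[
Y_{ij}:=A_j+J_{ij}-\EE A=\sum_r\psi(V_{ir},V_{jr}),\qquad
-(|x|\wedge|x'|)-C\le\psi(x,x')\le|x'|+C .
\]
We have $\EE\psi(x,V)=0$ and $\EE\psi(V,x')=h(x')-\EE h(V)$. Let $\omega^2=\EE\psi(V,V')^2$ and $\rho=\Var h(V)/\omega^2\in(0,1)$. For a small fixed $\epsilon>0$, define
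\[
G^\pm_{ij}=\II\{Y_{ij}\le-(1\mp\epsilon)\,\omega\sqrt{2d\ell}\}.
\]

We need one upper tail estimate. Let $X_r$ be a fixed nonnegative combination of terms $\psi$, from light views, evaluated at coordinate $r$ of finitely many observations. Then, for fixed $x>0$,
\begin{equation}\label{eq:md}
\PP\Big(\sum_rX_r\le-x\sqrt{2d\ell}\Big)\le\kappa^{x^2/\Var(X_1)+o(1)}+O(1/d).
\end{equation}
To see this, truncate $X_r$ from below at $-\sqrt d/L$. The lower bound on $\psi$ and the condition $a>2$ show that the sum changes with probability $O(1/d)$. Truncation increases the mean and decreases the second moment. Now apply Chernoff's bound with parameter $x\sqrt{2\ell/d}/\Var(X_1)$, using $e^{-y}\le1-y+(1+o(1))y^2/2$ for $y\ge-o(1)$.

\begin{proposition}\label{prop:light}
For a light view, with either weighting, let $\bd=\W\T\one$. With probability tending to one, $W_{ij}\le G^+_{ij}$ for all $i\ne j$, and
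\[
\|\bd\|^2\gtrapprox N^3\kappa^{2/(1+\rho)},\qquad\|\W\|_\F^2\asymp Nk,\qquad\|\W\|_\op\lll\sqrt{Nk}.
\]
Consequently, the conclusion of Proposition~\ref{prop:heavy}(b) holds with $\Q=\sym(\W)$ and $\tau=1$.
\end{proposition}

\begin{proof}
We use the blocking argument that is standard for moderate deviations. Split the coordinates into $n_b=\lceil\ell/K\rceil$ nearly equal blocks, where $K$ is a large constant. The function $x\mapsto\EE\psi(x,V)^2$ is bounded. So w.o.p.\ its average at the $V_{1r}$ over each block is $\omega^2+o(1)$.

Condition on such a $\Z_1$. The bound $|\psi(x,V)|\le|V|+C$ verifies Lindeberg's condition. Each block sum is then at most $-(1-\epsilon)\omega\sqrt{2d\ell}/n_b$ with probability $\Phi\{-(1-\epsilon)\sqrt{2K}\}+o(1)$. Multiplying over the blocks gives $\PP(G^+_{12}=1\mid\Z_1)\ge2\kappa$ for large $K$. Hence w.o.p.\ every row of $\G^+$ has at least $k$ ones, and $\G\le\G^+$.

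Call $i$ \emph{regular} if $\max_r|V_{ir}|\le\sqrt d/L$ and $A_i\le2\EE A$. This has probability $1-o(1)$. For regular $i$, the proof of \eqref{eq:md} applies conditionally on $\Z_i$ without truncation. W.o.p.\ it gives $\PP(G^-_{ij}=1\mid\Z_i)\le\kappa/2$. Thus w.o.p.\ $G_{ij}\ge G^-_{ij}$ on all regular rows. The neighbors of a regular $i$ satisfy $D_{ij}\le3\EE A$, and $\sigma/\EE A\to2$ in probability. So $W_{ij}\ge cG_{ij}$ on these rows, and $\|\W\|_\F^2\asymp Nk$.

Let $\pi^-(\bz)=\PP(G^-_{12}=1,\ 1\text{ is regular}\mid\Z_2=\bz)$. Then
\[
\EE\pi^-(\Z_3)^2=\PP(G^-_{13}=G^-_{23}=1,\ 1\text{ and }2\text{ are regular}).
\]
The sums $Y_{13}$ and $Y_{23}$ have correlation $\rho$. Repeat the blocking argument with the bivariate central limit theorem, imposing the regularity constraints within each block at a cost of $o(1)$. For standard normals with correlation $\rho$, the logarithm of the probability that both are below $-x$ is asymptotic to $-x^2/(1+\rho)$. Letting $K\to\infty$ gives
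\[
\EE\pi^-(\Z_3)^2\gtrapprox\kappa^{2(1+\epsilon)^2/(1+\rho)}.
\]
By Chernoff's bound, $\delta_j\ge c\{N\pi^-(\Z_j)/2-L^2\}$ for all $j$. A second application, together with \eqref{eq:small}, gives $\sum_j\pi^-(\Z_j)^2\ge cN\,\EE\pi^-(\Z_3)^2$. Since $\epsilon$ is arbitrary, the bound on $\|\bd\|$ follows.

Finally, $\|\W\|_\op^4\le\sum_{i,i',j,j'}W_{ij}W_{ij'}W_{i'j}W_{i'j'}$. The terms with $i=i'$ or $j=j'$ contribute at most $Nk^2+N^2k$. In the other nonzero terms the four indices are distinct, and we bound $\W$ by $\G^+$. The sum $Y_{13}+Y_{14}+Y_{23}+Y_{24}$ has variance $4d\omega^2(1+\rho)$. By \eqref{eq:md} and \eqref{eq:small}, for small $\epsilon$,
\[
\EE\,G^+_{13}G^+_{14}G^+_{23}G^+_{24}\le\kappa^{4(1-\epsilon)^2/(1+\rho)+o(1)}+O(1/d)\lll\kappa^2 .
\]
Markov's inequality proves the bound on $\|\W\|_\op$. The last assertion follows from \eqref{eq:proj} and the nonnegativity of $\W$.
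\end{proof}

\subsection*{S.4\quad Orthogonality of the views}

Assume the hypotheses of Theorem~\ref{thm:limit} or of Theorem~\ref{thm:binary}. In the latter case, take $\cF=\emptyset$. Every heavy view outside $\cF$ has $a>1$ and $1\lll k\tau$. For kernel weights this follows from (A3), because $\tau\ge d^{1-a_*}$. For binary weights it is assumed. So every view outside $\cF$ has a matrix $\Q^{(s)}$ as in Proposition~\ref{prop:heavy}(b).

Put $\bx_s=\W_v^{(s)}/\|\W_v^{(s)}\|$. For $s\in\cF$, put $\by_s=\tilde\bu^{(s)}/\|\tilde\bu^{(s)}\|$.

\begin{proposition}\label{prop:orth}
In probability:
\begin{itemize}
\item[(i)] $\|\bx_s\|_\infty\to0$ and $\|\by_s\|_\infty\to0$;
\item[(ii)] $\bx_s\T\bx_{s'}\to0$ for $s\ne s'$;
\item[(iii)] $\by_s\T\bx_{s'}\to0$ for $s\in\cF$ and all $s'\in\cS$;
\item[(iv)] the cosine between $\widehat\W^{(s)}$ and $\widehat\W^{(s')}$ tends to zero for distinct $s,s'\notin\cF$.
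\end{itemize}
\end{proposition}

\begin{proof}
(i) The row sums of $\W$ are at most $k$, so $2\W_v=\W\T\one+O(k\sqrt N)$ in Euclidean norm. For a heavy view, Proposition~\ref{prop:heavy}(a) gives $\W\T\one=N\bar u\bw+o(N\sqrt k)$. For a light view, $k\sqrt N\lll\|\bd\|$. Hence
\begin{equation}\label{eq:x}
\bx=\bw/\|\bw\|+o(1)\quad\text{(heavy)},\qquad\bx=\bd/\|\bd\|+o(1)\quad\text{(light)}.
\end{equation}
Now use $\|\bw\|^2\asymp k$, the bound $\delta_j\le N\lll k\sqrt N$, and $\|\tilde\bu\|^2\asymp Nv\to\infty$.

(ii) Write $H_s^+$ for the set $H_{t_+}$ of a heavy view $s$. It contains the support of $\bw^{(s)}$. There are three cases.

\emph{Two heavy views $s<s'$.} Let $f_s(z)\propto f(z)e^{-\lambda_sh_s(z^s)}$, with $\lambda_s$ from Lemma~\ref{lem:tail}(iii). The normalizing constant tends to one. Taking the geometric mean of the two bounds from that lemma gives
\[
\PP(1\in H_s^+\cap H_{s'}^+)\lessapprox\kappa\Big(\int\sqrt{f_sf_{s'}}\Big)^d .
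\]
Put $z_*=(d/L)^{1/\nu}$, so that $\lambda_s\asymp z_*^{-s}$. On $[Kz_*,2Kz_*]$ the two tilting exponents are of orders $K^s$ and $K^{s'}$. For a large constant $K$, therefore, $(\sqrt{f_s}-\sqrt{f_{s'}})^2\ge cf$ on this interval. The interval has probability of order $L/d$. Thus $\int\sqrt{f_sf_{s'}}\le1-cL/d$, and $|H_s^+\cap H_{s'}^+|\lll k$.

\emph{A light view $s$ and a heavy view $s'$.} Lemma~\ref{lem:tail}(iii) gives
\[
\PP(G_{12}^{+(s)}=1,\ 2\in H_{s'}^+)\lessapprox\kappa\,\widetilde\PP(G_{12}^{+(s)}=1),
\]
where under $\widetilde\PP$ the coordinates of $\Z_2$ have density $f_{s'}\le(1+o(1))f$. Choose $q\in(2,\nu/s)$ whose conjugate exponent $q'<2$ exceeds $\nu/s'$. H\"older's inequality gives
\[
|\widetilde\EE\psi_s|\le C\|\psi_s\|_q\,\|1\wedge\lambda_{s'}h_{s'}\|_{q'}\le C(L/d)^{1/q'}=o(d^{-1/2}).
\]
Also $\widetilde\EE\psi_s^2\le(1+o(1))\omega_s^2$. So the proof of \eqref{eq:md} applies under $\widetilde\PP$, and $\widetilde\PP(G_{12}^{+(s)}=1)\lessapprox\kappa^{1-2\epsilon}$. It follows that $\langle\bd^{(s)},\bw^{(s')}\rangle\le N^{2+\epsilon}\kappa^{2-2\epsilon}$. The product of the two norms is at least $cN^2\kappa^{3/2}$, which is larger by a power of $N$ when $\epsilon$ is small.

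\emph{Two light views.} The functions $h_s(z^s)$ and $h_{s'}(z^{s'})$ grow at different rates, so they are not affinely related. Hence the correlation $\rho_{ss'}$ of $Y_{13}^{(s)}$ and $Y_{23}^{(s')}$ satisfies $|\rho_{ss'}|<\sqrt{\rho_s\rho_{s'}}$. Therefore
\[
\frac2{1+\rho_{ss'}}>\frac2{1+\sqrt{\rho_s\rho_{s'}}}\ge\frac1{1+\rho_s}+\frac1{1+\rho_{s'}} .
\]
Apply \eqref{eq:md} to the sum of the two standardized variables. It gives
\[
\EE\sum_{i,i',j}G_{ij}^{+(s)}G_{i'j}^{+(s')}\lessapprox N^3\kappa^{2(1-\epsilon)^2/(1+\rho_{ss'})}+N^3/d+N^2 .
\]
For small $\epsilon$, this is $\lll\|\bd^{(s)}\|\,\|\bd^{(s')}\|$, by Proposition~\ref{prop:light} and \eqref{eq:small}.

(iii) Let $a,b,v,h,A,V$ refer to the view $s\in\cF$. If $a\le1$, then $\|\by_s\|_\infty\lessapprox N^{-1/2}$. Both normalized vectors in \eqref{eq:x} have $\ell_1$ norm $\lll\sqrt N$, and the claim follows.

Suppose that $a>1$. Then $|\tilde u_j|\le C(\chi_j+\bar\chi)$, where $\chi_j=|A_j-\EE A|/d$ and $\bar\chi$ is the average of the $\chi_j$. Bernstein's inequality for the terms at most $b$ gives, w.o.p.,
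\[
\chi_j\le bL^2/d+\chi_j',\qquad\chi_j'=d^{-1}\sum_rh(V_{jr})\,\II\{h(V_{jr})>b\},\qquad\EE\chi_j'\le Cb/d .
\]
We bound the contribution of each coordinate $r$ separately.

If $s'$ is heavy, the event $2\in H^+_{s'}$ implies that the score in view $s'$, without its $r$th term, is at most $t_+$. The latter event is independent of $Z_{2r}$ and has probability $\lessapprox\kappa$.

If $s'$ is light, the event $G_{12}^{+(s')}=1$ implies one of two things. Either $|Z_{1r}|^{s'}>\sqrt d-C$, or the other $d-1$ terms of $Y_{12}^{(s')}$ sum to at most the threshold plus $\sqrt d$. Both events are independent of $Z_{2r}$. By \eqref{eq:md}, their total probability is $\lessapprox\kappa^{1-2\epsilon}$.

Markov's inequality now gives, respectively,
\[
\sum_j|\tilde u_j|\,w_j^{(s')}\le N^{\epsilon}k\,b/d,\qquad\sum_j|\tilde u_j|\,\delta_j^{(s')}\le N^{2+\epsilon}\kappa^{1-2\epsilon}\,b/d .
\]
Also $\|\tilde\bu\|\asymp\sqrt{Nv}\ge c\sqrt N\,b/d$. The two cosines are therefore at most $N^{\epsilon+o(1)}\kappa^{1/2}$ and $N^{\epsilon+o(1)}\kappa^{1-2\epsilon-1/(1+\rho_{s'})}$. Both vanish for small $\epsilon$.

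(iv) If at least one of the views is heavy, we may label them so that $\tau_s\lll\tau_{s'}$. Then
\[
|\langle\Q^{(s)},\Q^{(s')}\rangle|\le\sum_{i,j}|Q^{(s)}_{ij}|\lessapprox Nk\tau_s\lll\|\Q^{(s)}\|_\F\|\Q^{(s')}\|_\F .
\]
If both are light, $\psi_s(Z^s,Z'^s)$ is proportional to neither $\psi_{s'}(Z^{s'},Z'^{s'})$ nor $\psi_{s'}(Z'^{s'},Z^{s'})$. This is seen by taking conditional expectations given $Z'$. So $Y_{12}^{(s)}$ has correlation less than one with each of $Y_{12}^{(s')}$ and $Y_{21}^{(s')}$. For small $\epsilon$, \eqref{eq:md} gives $\EE\,G_{12}^{+(s)}(G_{12}^{+(s')}+G_{21}^{+(s')})\lll\kappa$. Hence $\langle\Q^{(s)},\Q^{(s')}\rangle\lll Nk$.
\end{proof}

\subsection*{S.5\quad Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
The statement about $H$ is Proposition~\ref{prop:heavy}(a) for binary weights. For $a>a_*$, the other statements follow from Propositions~\ref{prop:heavy}(b) and~\ref{prop:light}.

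Let $a<a_*$. Then $\tau\lll v$, and (A3) gives $1\lll kv$. By Proposition~\ref{prop:heavy}(a) and Lemma~\ref{lem:u},
\[
\|\W-\bu\bw\T\|_\F^2\lll Nkv\asymp\|\tilde\bu\|^2\|\bw\|^2 .
\]
Let $\tilde\bw$ be the centered version of $\bw$, so that $\tilde\bw=\bw+o(\|\bw\|)$. Replacing $\bu\bw\T$ by $\tilde\bu\tilde\bw\T$ changes its symmetrization by a matrix that $\Pi$ annihilates. The matrix $\sym(\tilde\bu\tilde\bw\T)$ has zero row sums, and its diagonal has norm at most $\|\tilde\bu\|$. So \eqref{eq:proj} and \eqref{eq:x} give
\begin{equation}\label{eq:low}
\widehat\W^{(s)}/(\|\tilde\bu\|\,\|\bw\|)=\sym(\by_s\bx_s\T)+o_p(1).
\end{equation}
By Proposition~\ref{prop:orth}(iii), the two nonzero eigenvalues of $\sym(\by_s\bx_s\T)$ tend to $\pm1/2$. This gives the ratio $1/\sqrt2$. It also gives $\|\widehat\W^{(s)}\|_\F^2\asymp Nkv$, which is of order $Nkd^{1-a}$ when $a>1$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:limit} and~\ref{thm:binary}]
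Put $\Q_s=\widehat\W^{(s)}/(\sqrt2\,\|\widehat\W^{(s)}\|_\F)$. For $s\notin\cF$ we have $\|\Q_s\|_\op\to0$. For $s\in\cF$, \eqref{eq:low} gives $\Q_s=\sym(\by_s\bx_s\T)+o_p(1)$.

The $\Q_s$ are asymptotically orthogonal. For two views outside $\cF$, this is Proposition~\ref{prop:orth}(iv). For two views in $\cF$, it follows from parts (ii) and (iii) of that proposition. For $s\in\cF$ and $s'\notin\cF$, it follows from $|\by_s\T\Q_{s'}\bx_s|\le\|\Q_{s'}\|_\op$. The $\bx_s$ are also asymptotically orthogonal. Thus both permutation correlation matrices in \eqref{eq:dec} tend to the identity, and
\[
T_\cS=\sum_{s\in\cS}\big\{(\bx_s\T\bxi)^2+(\bxi\T\Q_s\bxi)^2\big\}+o_p(1).
\]

Under the null hypothesis, we may take $\bxi$ to be uniformly permuted and independent of the pooled sample. By Lemma~\ref{lem:u} and Proposition~\ref{prop:orth}, the hypotheses of Lemma~\ref{lem:perm} hold in probability. They therefore hold almost surely along a further subsequence of any subsequence, and we apply the lemma conditionally on the pooled sample.

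The variables $\bx_s\T\bxi$ for $s\in\cS$, and $\bxi\T\Q_s\bxi$ for $s\notin\cF$, converge to independent standard normals. The vector $(\by_s\T\bxi)_{s\in\cF}$ converges to an independent $N(\mathbf 0,\Omega)$ vector. For $s\in\cF$ we have $\bxi\T\Q_s\bxi=(\bx_s\T\bxi)(\by_s\T\bxi)+o_p(1)$. This gives the stated limits.

Suppose that $\cF\neq\emptyset$. For $s\in\cF$,
\[
\PP(T_\infty>x)\ge\PP(g_s^2>\sqrt x)\,\PP(\eta_s^2>\sqrt x)=e^{-(1+o(1))\sqrt x}.
\]
Conversely, $T_\infty\le X(1+\max_s\eta_s^2)$ for a chi-square variable $X$ independent of the $\eta_s$. Hence $\sqrt{T_\infty}\le(X+1+\max_s\eta_s^2)/2$, and $\EE e^{\theta\sqrt{T_\infty}}<\infty$ for every $\theta<1$. Markov's inequality gives the matching upper bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The first claim is Theorem~\ref{thm:limit} with $\cF=\emptyset$. If $\nu<4a_*$, that theorem applies to the single view $\{4\}$ and gives $T_{\{4\}}\to\Lambda$ in distribution. A squared Mahalanobis norm is the largest squared standardized linear combination of its coordinates, so $T_\cS\ge T_{\{4\}}$. The upper $\alpha$-quantile of $\chi^2_8$ is asymptotic to $2\log(1/\alpha)$. The tail of $\Lambda$ then gives the stated bound, which exceeds $\alpha$ when $\alpha$ is small.
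\end{proof}

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Athreya, S., Bhattacharya, B. B., Dahiya, Y., Das, K., Ghoshal, S., Maniyar, S. and Roy, E. S. (2026). Third and fourth moment phenomena for monochromatic edges and applications to graph-based two-sample tests. arXiv:2610.29215.

Bhattacharya, B. B., Das, S., Mukherjee, S. and Mukherjee, S. (2024). Fluctuations of quadratic chaos. \emph{Comm. Math. Phys.} 405.

Cai, Z., Fei, W. and Zhou, D. (2024). MATES: Multi-view aggregated two-sample test. arXiv:2412.16684.

Chen, H. and Friedman, J. H. (2017). A new graph-based two-sample test for multivariate and object data. \emph{J. Amer. Statist. Assoc.} 112, 397--409.

Chen, H., Pan, G. and Wang, C. (2026). Phase transition of Schott's statistic for high-dimensional heavy-tailed data. arXiv:2606.12943.

Chu, L. and Chen, H. (2019). Asymptotic distribution-free change-point detection for multivariate and non-Euclidean data. \emph{Ann. Statist.} 47, 382--414.

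de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75, 261--277.

Friedman, J. H. and Rafsky, L. C. (1979). Multivariate generalizations of the Wald--Wolfowitz and Smirnov two-sample tests. \emph{Ann. Statist.} 7, 697--717.

Gopikrishnan, P., Meyer, M., Amaral, L. A. N. and Stanley, H. E. (1998). Inverse cubic law for the distribution of stock price variations. \emph{Eur. Phys. J. B} 3, 139--140.

Henze, N. (1988). A multivariate two-sample test based on the number of nearest neighbor type coincidences. \emph{Ann. Statist.} 16, 772--783.

LePage, R., Woodroofe, M. and Zinn, J. (1981). Convergence to a stable distribution via order statistics. \emph{Ann. Probab.} 9, 624--632.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171, 295--341.

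Radovanovi\'c, M., Nanopoulos, A. and Ivanovi\'c, M. (2010). Hubs in space: popular nearest neighbors in high-dimensional data. \emph{J. Mach. Learn. Res.} 11, 2487--2531.

Schilling, M. F. (1986). Multivariate two-sample tests based on nearest neighbors. \emph{J. Amer. Statist. Assoc.} 81, 799--806.

Wu, C., Cai, Z., Chen, H. and Zhou, D. (2026). Change-point detection with multiple similarity graphs. arXiv:2612.01723.

Zhou, D. and Chen, H. (2023). A new ranking scheme for modern data and its application to two-sample hypothesis testing. \emph{Proceedings of the 36th Conference on Learning Theory}.

Zhu, Y. and Chen, H. (2024). Limiting distributions of graph-based test statistics on sparse and dense graphs. \emph{Bernoulli} 30, 770--796.
\endgroup

\end{document}
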